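# On the Stationarity of Push-Based Asynchronous Federated Learning: A Short Proof with Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

PushCen-ADFL is an asynchronous decentralized learning method that combines push-sum averaging with centroid compression. Bai, Dong and Qin bound its average squared gradient norm through six lemmas, in terms of four constants whose values are not specified. We prove the same inequality, under the same hypotheses, from Jensen's inequality alone. The constants must satisfy one explicit condition, which can always be met. This condition is also necessary, so the proof covers every choice of constants for which the theorem is true. It follows that the bound never improves on the assumed gradient bound, and that it is false if the constants must be independent of the stepsize. For stepsize-independent constants we prove a corrected bound, using one lemma.

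## 1 Introduction

In asynchronous decentralized federated learning (ADFL), clients train at their own pace and exchange models without a server. The PushCen-ADFL method of Bai, Dong and Qin [1] handles directed links by push-sum averaging. It reduces traffic by clustering and pruning the weights of each model.

The main theorem of [1] is a stationarity bound for smooth non-convex objectives. Its proof combines mass conservation, a compression estimate, a consensus recursion, two drift estimates and a descent inequality. The bound contains constants $\rho,C_1,C_2,C_3$ that are introduced only by an existence statement. This leads to the following question:

*For which constants is the bound true, and how much of this analysis is needed to prove it?*

This paper makes three contributions.

- **A proof without lemmas.** We prove the inequality of [1], unchanged, whenever an explicit quantity $\kappa$ is at least $1$. For every permitted stepsize, an explicit choice of $C_1$ achieves this (Theorem 1(a)).

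- **Sharpness.** If $\kappa<1$, the inequality fails on an instance satisfying every hypothesis (Theorem 1(b)). Valid constants must therefore depend on the stepsize. The argument in [1] suggests constants that depend only on the network, and on that reading the theorem is false. It remains false when nothing is pruned (Proposition 2).

- **A corrected bound.** We prove a bound with constants depending only on the network, which includes the bias term that the counterexamples require (Theorem 3). The proof of the main theorem does not use it.

## 2 Related Work

### 2.1 Asynchronous Decentralized Optimization

Push-sum is due to Kempe, Dobra and Gehrke [2]. Nedić and Olshevsky [3] use it for optimization on time-varying directed graphs, and Assran *et al.* [4] treat non-convex objectives with bounded delays. Asynchronous versions are analyzed in [5, 6]. From this literature we borrow the device of treating messages in transit as extra nodes. Our Lemma 4 is the classical contraction argument for agreement with delays, surveyed by Blondel *et al.* [7]. These works do not cover the pruning and compression of PushCen-ADFL, and we know of no earlier analysis of that method other than [1].

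### 2.2 Communication-Efficient Learning

Ajalloeian and Stich [8] show that biased gradients produce an unavoidable error floor. The descent step in Theorem 3 is a pathwise form of their Lemma 2. Khaled and Richtárik [9] obtain convergence to a neighborhood when iterates are compressed. The mechanisms behind our counterexamples are also known: a masked step makes progress only in the unmasked coordinates [10], and rounding can erase small updates [11]. We use these mechanisms to determine exactly when the bound of [1] holds.

## 3 Problem Formulation

There are $N\ge2$ clients with objectives $f_i:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_i f_i$. All norms are Euclidean. Client $i$ holds a model $w_i^t$, a mass $y_i^t>0$ and a dictionary of $K$ scalar centroids per layer. The initial states are given, and no message is initially in transit.

Weight Clustering Pruning (WCP) runs $K$-means on the entries of each layer. It starts from the dictionary and keeps one centroid fixed at $0$. The *encoding* of a model replaces each entry by its centroid. The *mask* is $1$ where the encoding is nonzero and $0$ elsewhere. The *anchor* replaces each entry by the dictionary value of its cluster.

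We use the update rules for which the theorem is stated [1, Appendix C.3]. As in the proof there, each event $t=0,1,\dots$ activates one client $i=i_t$, which performs three operations.

1. **Aggregation.** The client absorbs its buffered messages. Their masses are added to its own, giving $y_i^{t+1/3}$. Its model becomes the mass-weighted mean $w_{t,0}$ of its own model and the received encodings. Its dictionary is averaged with the received centroid tables using the same weights.

2. **Local update.** Let $M_t$ and $\tilde w_t$ be the mask and anchor of $w_{t,0}$. With stochastic gradients $g_{t,e}=g_i(w_{t,e};\xi_{t,e})$ and a weight $\lambda\ge0$, the client computes
$$
w_{t,e+1}=M_t\odot\big(w_{t,e}-\eta g_{t,e}-2\eta\lambda(w_{t,e}-\tilde w_t)\big),\qquad 0\le e<E. \tag{1}
$$

3. **Broadcast.** The client keeps $w_{t,E}$ and sends its encoding $\hat w_t$, with the centroid table, to its $d_i^+$ out-neighbors. Its mass is divided equally among itself and these $d_i^+$ messages.

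A *schedule* consists of the graph, the initial masses and the timing of activations and deliveries. It determines all later masses. An *instance* consists of the objectives, the gradient oracles and the initial models and dictionaries.

## 4 Convergence Analysis of PushCen-ADFL

### 4.1 Assumptions

The hypotheses are those of [1, Appendices C.2 and C.6].

**Assumption 1: Smoothness.** Every $\nabla f_i$ is $L$-Lipschitz, and $F^\star=\inf F$ is finite.

**Assumption 2: Stochastic gradients.** Given the past, $g_i(w;\xi)$ has mean $\nabla f_i(w)$ and variance at most $\sigma^2$.

**Assumption 3: Heterogeneity.** $\|\nabla f_i(w)-\nabla F(w)\|\le\zeta$ for all $i,w$.

**Assumption 4: Staleness.** A message aggregated at event $t$ was sent at event $t-\tau$ or later.

**Assumption 5: Mixing.** In any $B$ consecutive events, the edges on which messages are delivered form a strongly connected graph on the clients.

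**Assumption 6: Compression.** $\|\hat w_t-w_{t,E}\|\le\varepsilon_c$ for all $t$.

**Assumption 7: Boundedness.** Client masses lie in $[y_{\min},y_{\max}]$, with $y_{\min}>0$. Local iterates and anchors have norm at most $W$. For all $i,w$, $\mathbb E\|g_i(w;\xi)\|^2\le G^2$.

Throughout, the stepsize satisfies
$$
0<\eta\le\min\Big\{\frac1{8LE},\frac1{4\lambda}\Big\}. \tag{2}
$$

### 4.2 De-biased reference and stationarity metric

The reference $\bar w^t$ is the mass-weighted mean of all client models and all outstanding messages, whether buffered or in transit, just before event $t$. Let $Y_{\rm tot}$ be their total mass, and put
$$
\gamma_t=\frac{y_{i_t}^{t+1/3}}{Y_{\rm tot}},\qquad
\underline\gamma=\frac{y_{\min}}{Ny_{\max}},\qquad
\bar c=\sup_t\frac{d_{i_t}^+\,\gamma_t}{d_{i_t}^++1}.
$$
The consensus error and the stationarity metric are
$$
\mathcal E^t_{\rm con}=\frac1N\sum_i\|w_i^t-\bar w^t\|^2,\qquad
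S_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar w^t)\|^2 .
$$

### 4.3 Main theorem

The main theorem of [1] asserts that
$$
\begin{aligned}
S_T\le{}&\frac{2(F(\bar w^0)-F^\star)}{\eta E\underline\gamma T}+2(\sigma^2+\zeta^2)+2L\bar c^{\,2}\varepsilon_c^2\\
&+\frac{4L^2N}{\underline\gamma}\left(\frac{\mathbb E\,\mathcal E^0_{\rm con}}{T(1-\rho)}+\frac{B_{\rm con}}{1-\rho}\right)+\frac L{\underline\gamma}D_\Delta,
\end{aligned}\tag{3}
$$
where
$$
D_\Delta=2E^2\eta^2(G^2+16\lambda^2W^2),\qquad
B_{\rm con}=(C_1+C_2\tau^2)D_\Delta+C_3\varepsilon_c^2 .
$$
The constants come from Lemma 3 of [1]. That lemma asserts the existence of $\rho\in(0,1)$ and $C_1,C_2,C_3>0$ such that, with $\Delta_t=w_{t,E}-w_{t,0}$,
$$
\mathbb E\,\mathcal E^{t+1}_{\rm con}\le\rho\,\mathbb E\,\mathcal E^t_{\rm con}+C_1\mathbb E\|\Delta_t\|^2+C_2\tau\sum_{r=t-\tau}^{t-1}\mathbb E\|\Delta_r\|^2+C_3\varepsilon_c^2. \tag{4}
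$$
We do not assume (4). The following theorem settles (3) for every choice of the four constants.

**Theorem 1 (Stationarity of PushCen-ADFL, with sharp constants).** *Fix a schedule satisfying Assumptions 4 and 5 and the mass bounds. Fix $L,E,K,\lambda,\eta$ satisfying (2), together with $\rho\in(0,1)$ and $C_1,C_2,C_3>0$. Define*
$$
\kappa=\frac{2LE^2\eta^2}{\underline\gamma}\left(1+\frac{4LN(C_1+C_2\tau^2)}{1-\rho}\right).
$$

*(a) If $\kappa\ge1$, then (3) holds for every instance satisfying Assumptions 1–7 and every $T\ge1$. In particular, (3) holds for arbitrary $\rho,C_2,C_3$ as soon as*
$$
C_1\ge\frac{\underline\gamma}{8NL^2E^2\eta^2}. \tag{5}
$$

*(b) If $\kappa<1$, then for every $G>0$ some instance satisfies Assumptions 1–7 and violates (3) for all sufficiently large $T$. This instance does not depend on $\eta$.*

Increasing $C_1$ preserves (4), so any constants satisfying (4) can be made to satisfy (5) as well. Part (a) thus proves the theorem of [1] as stated, with its constants quantified existentially.

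Part (b) shows that no proof can admit any further choice of constants. For fixed constants, $\kappa$ is proportional to $\eta^2$, so (3) fails at all sufficiently small stepsizes. When $\kappa\ge1$, the right-hand side of (3) is at least $G^2$.

The instance in part (b) is frozen by its mask. Compression alone also rules out stepsize-independent constants.

**Proposition 2 (Stalling without pruning).** *Let $N=K=2$, $E=L=1$ and $\lambda\ge0$. There are a schedule and an instance with the following properties for every $\eta$ satisfying (2). Nothing is pruned, Assumptions 1–7 hold with $G=1$, $W=2$, $\sigma=\zeta=0$ and $\varepsilon_c=3\eta$, and $S_T\ge1-9\eta^2$ for all $T$.*

For fixed constants, the right-hand side of (3) in this example has limit $O(\eta^2)$ as $T\to\infty$.

The examples correspond to two gaps in the proof of Lemma 6 of [1]. Step 3 there omits the mask, which can remove the entire descent direction. Step 2 introduces a term $\frac14\|\nabla F(\bar w^t)\|^2$ to handle compression, and a descent term with coefficient of order $\eta E\gamma_t$ cannot absorb it when $\eta$ is small.

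### 4.4 A bound with stepsize-independent constants

Define $p_{t,e}$ by writing (1) as
$$
w_{t,e+1}=w_{t,e}-\eta(g_{t,e}+p_{t,e}).
$$
Thus $p_{t,e}$ measures the effect of the mask and anchor on a plain SGD step. Let $b\ge0$ satisfy $\mathbb E\|p_{t,e}\|^2\le b^2$ for all $t,e$, and let $\bar\gamma\le1$ be a deterministic upper bound on all $\gamma_t$. Set
$$
\beta=b+\frac{\varepsilon_c}{\eta E},\qquad
\mu=\frac{\bar\gamma}{\underline\gamma},\qquad
H=N(B+2\tau),\qquad
\Lambda=H\underline\gamma^{-H}.
$$

**Theorem 3 (Corrected stationarity bound).** *Suppose that Assumptions 1–7 and (2) hold, and that every message is eventually aggregated. Then*
$$
\begin{aligned}
S_T\le{}&\frac{2(F(\bar w^0)-F^\star)}{\eta E\underline\gamma T}+2\mu(\sigma^2+\zeta^2)+4\mu\beta^2\\
&+\mu L^2\left(\frac{16N\Lambda\,\mathcal E^0_{\rm con}}T+72\Lambda^2\eta^2E^2(G+\beta)^2\right).
\end{aligned}\tag{6}
$$

The mass-conservation lemma of [1] also presumes that no message is lost, although the implemented buffer can discard messages. Theorem 1 needs no such condition.

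To compare (6) with (3), suppose that nothing is pruned. We may then take $b=4\lambda W$, which gives $\eta^2E^2(G+\beta)^2\le2(D_\Delta+\varepsilon_c^2)$. Since $\mu\le1/\underline\gamma$, the second line of (6) is at most the second line of (3) with
$$
\rho=1-\frac1{4\Lambda},\qquad C_1=C_2=C_3=9\Lambda .
$$
These constants depend only on the network. The corrections to (3) are then the term $4\mu\beta^2$ and the factor $\mu$ on $\sigma^2+\zeta^2$.

Neither summand of $\beta$ can be omitted. The instance of Theorem 1(b) has $b=G$ and $\varepsilon_c=0$, while that of Proposition 2 allows $b=4\lambda\eta$ and has $\varepsilon_c/\eta=3$. We do not claim that the factor $\mu$ is optimal.

## 5 Conclusion

For every choice of constants that makes it valid, the stationarity bound of [1] follows directly from the bounded second moment of the stochastic gradients. A guarantee that improves on $G^2$ must account for the mask and for the ratio of compression error to stepsize. Theorem 3 gives a bound of this kind. These conclusions concern the analysis in [1] and do not bear on its experiments.

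## A Appendix Overview

Appendix B.1 contains the whole proof of (3). Appendices B.2 and B.3 give the counterexamples. Appendix C, which is independent of Appendix B, proves the corrected bound.

## B Main Theorem and Proof

### B.1 Proof of Theorem 1(a)

By Assumptions 2 and 7 and Jensen's inequality, $\|\nabla f_i(w)\|=\|\mathbb E\,g_i(w;\xi)\|\le G$ for all $i,w$. Hence $\|\nabla F\|\le G$ everywhere, and
$$
S_T\le G^2\le\kappa\,(G^2+16\lambda^2W^2)
=\left(\frac{4L^2N(C_1+C_2\tau^2)}{\underline\gamma(1-\rho)}+\frac L{\underline\gamma}\right)D_\Delta .
$$
The last expression is the sum of the terms of (3) that contain $D_\Delta$. All other terms are nonnegative, so (3) follows. Finally, (5) gives $\kappa\ge8NL^2E^2\eta^2C_1/\underline\gamma\ge1$. ∎

### B.2 Proof of Theorem 1(b)

Take $d=1$, exact gradients and
$$
f_i(w)=\frac{G^2}{L}\sin\frac{Lw}{G}\qquad\text{for all }i .
$$
Start all models and dictionaries at $0$. The encoding, anchor and mask of the zero model are zero, so (1) returns $0$. By induction, every model, message and dictionary remains zero.

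The objectives are $L$-smooth, their gradients are bounded by $G$, and $F^\star=-G^2/L$. Assumptions 1–7 therefore hold with $\sigma=\zeta=\varepsilon_c=W=0$. The consensus error vanishes, so (4) also holds with any constants.

Since $F'(0)=G$, inequality (3) reads
$$
G^2\le\kappa G^2+\frac{2G^2}{L\eta E\underline\gamma T}.
$$
If $\kappa<1$, this fails for all sufficiently large $T$. ∎

### B.3 Proof of Proposition 2

**Step 1: the schedule.** The two clients start with mass $1$ and are activated alternately. Each sends to the other, and the message is aggregated at the next event. Thus $\tau=1$ and $B=2$.

The masses $m_t$ after aggregation satisfy $m_0=1$, $m_1=\frac32$ and $m_t=\frac12(m_{t-1}+m_{t-2})$ for $t\ge2$. Hence $m_t\in[1,\frac32]$, and all masses lie in $[\frac12,\frac32]$. At each event $t\ge1$, the active client starts with mass at most $1$ and receives mass at least $\frac12$. Its own model therefore has weight at most $\frac23$ in the aggregation.

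**Step 2: the instance.** Use one layer with two entries. Let $\mathbf 1=(1,1)$, $q=(1,-1)/\sqrt2$ and
$$
f_1(w)=f_2(w)=\sin\langle q,w\rangle ,
$$
with exact gradients. Start both models at $\mathbf 1$ and both dictionaries at $(0,1)$.

For $|s|\le3\eta\le\frac38$, both entries of $\mathbf 1+sq$ exceed $\frac12$ and their mean is $1$. WCP therefore assigns both entries to the centroid $1$ and returns the table $(0,1)$. Nothing is pruned, and the encoding and anchor both equal $\mathbf 1$.

**Step 3: the invariant.** We claim that every message carries $\mathbf 1$, every dictionary is $(0,1)$, and every model is $\mathbf 1+sq$ with $|s|\le3\eta$. Suppose this holds before an event. After aggregation we have $|s|\le2\eta$, by Step 1 if $t\ge1$ and because $s=0$ if $t=0$. The local step replaces $s$ by
$$
(1-2\eta\lambda)s-\eta\cos s ,
$$
which has absolute value at most $3\eta$. Step 2 then completes the induction.

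The assumptions now hold with the stated parameters. Moreover, $\bar w^t=\mathbf 1+\bar s_tq$ with $|\bar s_t|\le3\eta$. Hence $\|\nabla F(\bar w^t)\|^2=\cos^2\bar s_t\ge1-9\eta^2$. ∎

**Remark (the recursion (4)).** If $\varepsilon_c>0$, then (4) holds with $C_3=(2W+\varepsilon_c)^2/\varepsilon_c^2$, because $\|w_i^t\|\le W$ and $\|\bar w^t\|\le W+\varepsilon_c$.

If $\varepsilon_c=0$, it can fail for every choice of constants. On the schedule above, take $f_i=0$, $\lambda=0$, scalar models $2$ and $3$, and dictionaries $(0,2)$ and $(0,3)$. All models and nonzero centroids stay in $[2,3]$, so encoding is exact. Yet $\Delta_0=0$ and $\mathcal E^1_{\rm con}=\mathcal E^0_{\rm con}>0$. Theorem 1(a) applies in either case.

## C Detailed Proof of the Corrected Bound

### C.1 Key Quantities

Call each client and each outstanding message a *node*. Let $z^t$ be the list of node vectors before event $t$, and let $R_t$ be its diameter, the largest distance between two entries.

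Aggregation and broadcast only move mass, so $Y_{\rm tot}=\sum_i y_i^0\le Ny_{\max}$. A message has the same mass as its sender retained, so every node has mass at least $y_{\min}$. Consequently, $\gamma_t$ and all aggregation weights are at least $\underline\gamma$.

Put $a=\underline\gamma^H$ and $\theta_k=(1-a)^{\lfloor k/H\rfloor}$. Then
$$
\sum_{k\ge0}\theta_k^2\le\sum_{k\ge0}\theta_k=\Lambda .
$$

### C.2 Key Lemma

**Lemma 4 (Diameter bound).** *Under the hypotheses of Theorem 3, on every sample path,*
$$
R_t\le\theta_tR_0+2\sum_{s=0}^{t-1}\theta_{t-1-s}\big(\|\Delta_s\|+\varepsilon_c\big).
$$

*Proof.* **Step 1: linear form.** Write $z^{t+1}=A_tz^t+\delta_t$, where $A_t$ is a rectangular row-stochastic matrix. Its rows for the active client and the new messages contain the aggregation weights. Its other rows copy unchanged nodes. Every nonzero entry of $A_t$ is at least $\underline\gamma$.

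The entries of $\delta_t$ are $0$, $\Delta_t$ or $\hat w_t-w_{t,0}$. Its diameter is therefore at most $2(\|\Delta_t\|+\varepsilon_c)$.

**Step 2: a positive column.** Fix $t$. Call a node *reached* at time $s\ge t$ if its row of $A_{s-1}\cdots A_t$ is positive in the column of client 1. Client 1 is reached at time $t$. A reached client stays reached, the messages it sends are reached, and so is any client that aggregates one of them.

Consider a block of $B+2\tau$ events. By Assumption 4, messages delivered during its middle $B$ events are both sent and aggregated within the block. By Assumption 5, one of them leaves the set of clients reached at the start of the block, unless that set contains all clients. Hence all clients are reached after $N-1$ blocks. After $\tau$ further events, all outstanding messages are reached too. Thus $A_{t+H-1}\cdots A_t$ has a column whose entries are all positive, and hence at least $a$.

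**Step 3: contraction.** Applied to any list, this product returns entries of the form $az_1+(1-a)x$. Here $z_1$ is the entry of client 1, and $x$ lies in the convex hull of the list. The product therefore multiplies the diameter by at most $1-a$.

No row-stochastic matrix increases the diameter, so $k$ consecutive matrices multiply it by at most $\theta_k$. Unrolling Step 1 and using subadditivity of the diameter proves the lemma. ∎

### C.3 Proof of Theorem 3

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $u=\eta E(G+\beta)$.

**Step 1: distance to the reference.** Summing local steps gives $\|w_{t,e}-w_{t,0}\|_{L^2}+\varepsilon_c\le u$ for $0\le e\le E$. Lemma 4 and Minkowski's inequality then give $\|R_t\|_{L^2}\le\theta_tR_0+2\Lambda u$. Both $w_{t,0}$ and $\bar w^t$ lie in the convex hull of $z^t$, and $\Lambda\ge1$. Hence
$$
\|w_{t,e}-\bar w^t\|_{L^2}\le r_t:=\theta_tR_0+3\Lambda u .
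$$
Since $R_0^2\le2N\mathcal E^0_{\rm con}$,
$$
\frac1T\sum_{t<T}r_t^2\le\frac{4N\Lambda\,\mathcal E^0_{\rm con}}T+18\Lambda^2u^2. \tag{7}
$$

**Step 2: an inexact gradient step.** Aggregation leaves the reference unchanged. The local update moves it by $\gamma_t\Delta_t$, and the broadcast moves it by $\gamma_t\frac{d_{i_t}^+}{d_{i_t}^++1}(\hat w_t-w_{t,E})$. Thus $\bar w^{t+1}=\bar w^t-h_tv_t$, where $h_t=\eta E\gamma_t$ and
$$
v_t=\frac1E\sum_{e<E}(g_{t,e}+p_{t,e})-\frac{d_{i_t}^+}{d_{i_t}^++1}\cdot\frac{\hat w_t-w_{t,E}}{\eta E}.
$$
Assumptions 2 and 3 give $\mathbb E\|g_{t,e}-\nabla F(w_{t,e})\|^2\le\sigma^2+\zeta^2$. By smoothness, Step 1 and Minkowski's inequality,
$$
\mathbb E\|v_t-\nabla F(\bar w^t)\|^2\le\big(\sqrt{\sigma^2+\zeta^2}+\beta+Lr_t\big)^2\le2(\sigma^2+\zeta^2)+4\beta^2+4L^2r_t^2. \tag{8}
$$

**Step 3: descent and telescoping.** Since $Lh_t\le1$, smoothness gives, on every sample path,
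$$
\begin{aligned}
F(\bar w^{t+1})-F(\bar w^t)&\le-h_t\langle\nabla F(\bar w^t),v_t\rangle+\frac{h_t}2\|v_t\|^2\\
&=-\frac{h_t}2\|\nabla F(\bar w^t)\|^2+\frac{h_t}2\|v_t-\nabla F(\bar w^t)\|^2 .
\end{aligned}
$$
Sum over $t<T$, use $\eta E\underline\gamma\le h_t\le\eta E\bar\gamma$, and take expectations:
$$
S_T\le\frac{2(F(\bar w^0)-F^\star)}{\eta E\underline\gamma T}+\frac\mu T\sum_{t<T}\mathbb E\|v_t-\nabla F(\bar w^t)\|^2 .
$$
Substituting (8) and then (7) yields (6). ∎
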